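\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,url}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\Dc}{\Delta_{\rm cas}}
\newcommand{\Df}{\Delta_{\rm fr}}

\begin{document}

\title{Cascade codes of large mode have\\ asymptotically optimal storage overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cascade codes are conjectured to attain the rate region for exact-repair regenerating codes with parameters $(n,k,d)$. They are known to be optimal among linear codes. We prove two outer bounds that apply to all codes, linear or not, and to all $n>d\geq k\geq 2$. On the segment of the trade-off between the cascade codes of modes $m$ and $m+1$, they show that the storage overhead $k\alpha-B$ of any code is at least $1-O(\sqrt{\log (m+1)/m})$ times that of cascade codes, uniformly in $n,k,d$. Thus the conjecture holds asymptotically as the mode grows. The main tool is a new information inequality, proved by adaptive conditional sampling. The exact form of the conjecture is not settled here.
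\end{abstract}

\section*{Introduction}

An $(n,k,d)$ regenerating code, as defined by Dimakis, Godfrey, Wu, Wainwright and Ramchandran \cite{DGWWR10}, distributes a file of size $B$ over $n$ nodes of size $\alpha$. Any $k$ nodes determine the file, and any $d$ nodes can repair another node by sending it messages of size $\beta$. Repair is exact if the lost content is restored, and functional if the new content only has to keep the system working. For functional repair the largest file size is given by the cut-set bound \cite{DGWWR10}. For exact repair it is not known in general.

The two problems were separated by Tian \cite{T14} for $(4,3,3)$ codes, and by Sasidharan, Senthoor and Kumar \cite{SSK13} for all $k \geq 3$. Duursma \cite{D14} treated the general case as an optimization problem on random variables. He showed that for $(k,d)=(2p,3p)$ the two file sizes differ by an unbounded multiple of $\beta$. Further outer bounds are in \cite{MT15}, \cite{SPK16}, \cite{D19}. The best known codes are the cascade codes of Elyasi and Mohajer \cite{EM20} and the moulin codes of Duursma, Li and Wang \cite{DLW21}, which have the same parameters. There is one code for each mode $m=1,2,\ldots,k$. Mode $1$ minimizes bandwidth (the MBR point) and mode $k$ minimizes storage (the MSR point). It is conjectured in \cite{EM20} that space sharing among these codes is optimal.

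For linear codes the conjecture is now a theorem of Tian \cite{T26b}, with the case $k=d$ going back to \cite{PK15}, \cite{D19}. For arbitrary codes it has been proved when $k=3$ \cite{SPK16}, when $k=4$ \cite{M26}, and when $k=d$ \cite{T26a}. The proof in \cite{T26b} tensors the repair subspaces with Vandermonde vectors, an operation that is not defined for random variables.

In this work we obtain outer bounds for arbitrary codes that are asymptotically tight for large modes, with no condition on the ratio $k/d$. Put
\[
r=d+1-k, \qquad e=\alpha-r\beta .
\]
We call $k\alpha-B$ the \emph{storage overhead}. Both $e$ and the overhead vanish at the MSR point. The cascade code of mode $m\leq k-1$ has
\begin{equation}\label{intro}
k\alpha-B=\frac{ke}{m+1}, \qquad \frac{\beta}{e}=\sum_{s=1}^{m} r^{s-1}\binom{m}{s}\Big/\binom{k-1}{s}.
\end{equation}
A special case of Theorem \ref{thm-closed} says that each term of this sum is a lower bound for every code.

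\begin{quote}
\emph{Let $1 \leq m \leq k-1$. An exact-repair code with $e>0$ and $k\alpha-B\leq ke/(m+1)$ has}
\[
\frac{\beta}{e}~\geq~\max_{1\leq s\leq m}~ r^{s-1}\binom{m}{s}\Big/\binom{k-1}{s}.
\]
\end{quote}

The full statement of that theorem is strong enough that the loss against the sum can be absorbed in a small change of $m$. This leads to the main result (Theorem \ref{thm-main}).

\begin{quote}
\emph{Let $n>d\geq k\geq 2$, $e>0$, and let $\alpha/\beta$ lie on the segment that starts at mode $m$ and ends at mode $m+1$. The least overhead $\Delta$ of an exact-repair code satisfies}
\[
\frac{ke}{m+1+2w}~\leq~\Delta~\leq~\frac{ke}{m+1}, \qquad w=\Big\lceil \sqrt{(m+1)\log_2(m+2)}~\Big\rceil .
\]
\emph{If moreover $m+1\geq ((k-1)/r)^2$, then $\Delta\geq ke/(m+4)$.}
\end{quote}

So for every $\eps>0$, nonlinear codes can save at most a fraction $\eps$ of the cascade overhead, except possibly on the first $m_0(\eps)$ of the $k-1$ segments. The number $m_0(\eps)$ does not depend on $n,k,d$. We are not aware of an earlier outer bound for arbitrary codes with this property. For a fixed small mode our bounds leave a constant factor, and earlier bounds can be better there. We do not prove the conjecture itself.

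The theorem determines the cost of exact repair near the MSR point in large systems. For the family $(k,d)=(2p,3p)$ of \cite{D14}, with $p$ large and $\alpha=(1+\eps)r\beta$, the relative overhead is of order $\eps^2$ under functional repair. Under exact repair it is asymptotic to $\eps \ln\ln(1/\eps)/\ln(1/\eps)$ as $\eps\to0$ (Corollary \ref{cor-rate}).

Section \ref{S:1} fixes the model and recalls the cascade parameters. Section \ref{S:2} proves the information inequality on which everything else rests. Section \ref{S:3} iterates it to obtain a recursive outer bound, and Section \ref{S:4} derives a bound in closed form. Section \ref{S:5} compares the result with cascade codes.

\section{The storage overhead problem} \label{S:1}

All random variables take finitely many values. Let $n>d\geq k\geq 2$. An exact-repair code with secondary parameters $(B,\alpha,\beta)$ consists of a file $M$, node contents $W_i$, and repair messages. For the outer bounds we keep only the nodes $1,2,\ldots,d+1$ and repair each of them from the other $d$. It is therefore irrelevant whether messages may depend on the set of helpers. Write $S_i^j$ for the message from node $i$ to node $j$, and let $W_V=(W_i:i\in V)$, $S_V^j=(S_i^j:i\in V)$. The conditions that we use are
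\begin{align}
&H(M)=B, \quad H(W_i)\leq\alpha, \quad H(W_i|M)=0, \quad H(M|W_V)=0~~(|V|=k), \label{en1}\\
&H(S_i^j)\leq\beta, \quad H(S_i^j|W_i)=0, \quad H(W_j|S_V^j)=0~~(|V|=d,~j\notin V). \label{en2}
\end{align}
For given $(n,k,d)$, let $\Delta=\Delta(\alpha,\beta)$ be the infimum of $k\alpha-B$ over all $B$ such that a code with parameters $(cB,c\alpha,c\beta)$ exists for some $c>0$. To find the rate region is to find the function $\Delta$. Between the MSR point and the MBR point we have
\begin{equation}\label{range}
r\beta<\alpha\leq d\beta, \quad\text{that is,}\quad 0<e\leq (k-1)\beta .
\end{equation}
The cut-set bound $B\leq\sum_{i=0}^{k-1}\min(\alpha,(d-i)\beta)$ of \cite{DGWWR10} gives the overhead $\Df$ under functional repair,
\begin{equation}\label{cut}
\Delta~\geq~\Df=\sum_{i=0}^{k-1}\max(e-i\beta,0)~\geq~ e .
\end{equation}

\subsection{Cascade codes}

For $1\leq m\leq k$ and for every $n>d$, there is an exact-repair code over any large enough field with
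\[
\alpha_m=\sum_{i=0}^{m}\binom{k}{i}(r-1)^{m-i},\quad
\beta_m=\sum_{i=0}^{m-1}\binom{k-1}{i}(r-1)^{m-1-i},\quad
B_m=k\alpha_m-\binom{k}{m+1},
\]
where $0^0=1$ \cite{EM20}, \cite{DLW21}. By Pascal's rule, $\alpha_m-r\beta_m=\binom{k-1}{m}$. For $m\leq k-1$, let
\begin{equation}\label{phi}
\varphi(m)=\frac{\beta_m}{\alpha_m-r\beta_m}=\sum_{s=1}^{m} r^{s-1}\binom{m}{s}\Big/\binom{k-1}{s}.
\end{equation}
For the second equality, compare coefficients of $y^{m-1}$ in
\[
\frac{(1+y)^{k-1}}{1-(r-1)y}=\sum_{s\geq1}r^{s-1}y^{s-1}(1+y)^{k-1-s}
\]
and use $\binom{k-1-s}{m-s}\binom{k-1}{s}=\binom{k-1}{m}\binom{m}{s}$. This gives (\ref{intro}). The function $\varphi$ is increasing and $\varphi(1)=1/(k-1)$.

For $(\alpha,\beta)$ in the range (\ref{range}), define the \emph{mode} of $(\alpha,\beta)$ as the largest $m\in\{1,\ldots,k-1\}$ with $\varphi(m)\leq\beta/e$. Let $\Dc$ be the least overhead obtained by space sharing among cascade codes. We can scale the code of mode $m$ to bandwidth $e\varphi(m)$ and give the remaining bandwidth to the code of mode $k$, which has no overhead. The storage adds up to $\alpha$, and thus
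\begin{equation}\label{inner}
\Delta~\leq~\Dc~\leq~\frac{ke}{m+1}.
\end{equation}

\section{An inequality for partial repair} \label{S:2}

In this section $W=(W_1,\ldots,W_p)$ and $Z$ are arbitrary jointly distributed random variables, and $S_i^j$ is a function of $W_i$, for $i\neq j$. We think of $Z$ as side information available for every repair. Let
\[
\Omega=\sum_{j} I\big(W_j\,;\,Z,(S_i^j)_{i\neq j}\big), \qquad R=\sum_i H(W_i)-H(W|Z).
\]
Thus $\Omega$ is the amount of stored information that can be repaired, and $R$ is the redundancy available for that purpose. For $\theta\geq0$, let
\begin{equation}\label{gdef}
g_i(\theta)=\sup_Y\Big(\sum_{j\neq i}I(S_i^j;Y)-\theta\, I(W_i;Y)\Big)~\geq~0,
\end{equation}
where $Y$ runs over all random variables jointly distributed with $W_i$. Up to a sign and an additive constant, this is a weighted rate for the Gray--Wyner problem \cite{GW74} with sources $S_i^j$, $j \neq i$. It is positive when some part of node $i$ is used, on average, in more than $\theta$ repairs. For linear codes, a similar role is played by the kernels of the Vandermonde maps in \cite{T26b}.

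\begin{theorem}\label{thm-ineq}
For real numbers $\theta\geq0$ and $\sigma\geq\theta+1$,
\[
\sum_{i=1}^p g_i(\theta)~\geq~(2\sigma-\theta-1)\,\Omega-\sigma^2R .
\]
\end{theorem}

For $\sigma=\Omega/R$ the right side is $\Omega(\sigma-1-\theta)$. Informally, if each unit of redundancy serves $\sigma$ repairs, then the nodes contain an amount $\Omega$ of information that is sent to $\sigma-1$ other nodes. The case $\theta=0$ bounds the total size of the messages. For codes with $k=d=p-1$ and $Z$ constant, it is a slightly weaker form of the bound in \cite{T26a}. What we need is the case $\theta>0$, which also controls the size of $Y$ and thereby allows iteration.

\begin{example}
Let $2\leq\sigma\leq p$ be an integer. The layered code \cite{TSAVK15} stores, for each of the $N=\binom{p}{\sigma}$ sets of $\sigma$ nodes, an independent word of a binary single parity check code on those nodes. With $Z$ constant, $\Omega=\sigma N$ and $R=N$. The bits in a node are independent and each occurs in $\sigma-1$ messages. Shearer's inequality gives $g_i(\theta)=(\sigma-1-\theta)H(W_i)$ for $\theta\leq\sigma-1$. So the theorem holds with equality for all these $\theta$.
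\end{example}

\subsection{Saturated variables}

Put $S_j^j=W_j$ and $S^j=(S_1^j,\ldots,S_p^j)$. In the rest of this section, sums over $i$ and $j$ include the terms $i=j$. For random variables $T,Y$ and a real number $z$, let
\[
f_{i,z}(Y|T)=\sum_j I(S_i^j;Y|T)-z\,I(W_i;Y|T).
\]
We measure what $T$ reveals about the individual nodes by
\[
a(T)=\sum_i I(W_i;T), \qquad c_z(T)=\sum_{i,j}I(S_i^j;T)-z\,a(T).
\]
Then
\begin{equation}\label{cchain}
c_z(T,Y)-c_z(T)=\sum_i f_{i,z}(Y|T), \qquad c_{\theta+1}(T)\leq\sum_i g_i(\theta).
\end{equation}
We measure the dependence that remains between the nodes by
\[
\rho(T)=\sum_iH(W_i|T)-H(W|T),\qquad
\gamma(T)=\sum_j\Big(\sum_iH(S_i^j|T)-H(S^j|T)\Big),
\]
both nonnegative, and by $F_z(T)=\gamma(T)-z\rho(T)$. In the sum of $c_z$ and $F_z$ the conditional entropies of single variables cancel,
\begin{equation}\label{sum}
c_z(T)+F_z(T)=\sum_j\Big(\sum_iH(S_i^j)-H(S^j|T)\Big)-z\Big(\sum_iH(W_i)-H(W|T)\Big).
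\end{equation}
For $\eps>0$, call $T$ \emph{$(z,\eps)$-saturated} if $f_{i,z}(Y|T)\leq\eps$ for every $i$ and for every $Y$ jointly distributed with $(W,T)$. An \emph{extension} of $T$ is a variable of the form $(T,Y)$.

\begin{proposition}\label{P:sat}
Let $T$ be jointly distributed with $W$.
\begin{enumerate}
\item[(1)] $T$ has a $(z,\eps)$-saturated extension $T'$ with
\[
c_z(T')+F_z(T')\geq c_z(T)+F_z(T) \qquad\text{and}\qquad \rho(T')\leq\rho(T).
\]
\item[(2)] If $T$ is $(z,\eps)$-saturated, then $F_z(T)\leq p\eps$.
\item[(3)] If $T$ is an extension of $Z$, then $a(T)+\gamma(T)\geq\Omega$.
\end{enumerate}
\begin{proof}
(1) Suppose that $f_{i,z}(Y|T)>\eps$. This value depends only on the distribution of $(W_i,T,Y)$. We may therefore redraw $Y$ from its conditional distribution given $(W_i,T)$, so that it is conditionally independent of $W$ given $(W_i,T)$. Then
\[
I(W;Y|T)=I(W_i;Y|T), \qquad I(S^j;Y|T)\geq I(S_i^j;Y|T).
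\]
By (\ref{sum}), replacing $T$ with $(T,Y)$ increases $c_z+F_z$ by
\[
\sum_jI(S^j;Y|T)-z\,I(W;Y|T)~\geq~ f_{i,z}(Y|T)~>~\eps .
\]
It decreases $\rho$ by $\sum_{i'\neq i}I(W_{i'};Y|T)\geq0$. Repeat this as long as the variable is not saturated. The process stops, because (\ref{sum}) is bounded above independently of $T$.

(2) Write $W_{<i}=(W_1,\ldots,W_{i-1})$ and define $S^j_{<i}$ likewise. By the chain rule, and since $W_{<i}$ determines $S^j_{<i}$,
\[
F_z(T)=\sum_i\Big(\sum_jI(S_i^j;S^j_{<i}|T)-z\,I(W_i;W_{<i}|T)\Big)\leq\sum_if_{i,z}(W_{<i}|T)\leq p\eps .
\]

(3) By subadditivity, the $j$-th term of $\gamma(T)$ is at least $I(W_j;(S_i^j)_{i\neq j}\,|\,T)$. Adding $I(W_j;T)$ gives $I(W_j;T,(S_i^j)_{i\neq j})$, which is at least the $j$-th term of $\Omega$.
\end{proof}
\end{proposition}

The redrawing in (1) is the conditional copy of Zhang and Yeung \cite{ZY98}, which Tian \cite{T26a} brought to regenerating codes. Part (2) is the usual single-letterization argument. In \cite{T26a}, prescribed copies are drawn at all nodes at once. Here they are drawn one node at a time, and each is chosen in view of everything drawn before. This is what makes $c_z+F_z$ monotone.

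\subsection{Lowering the threshold}

We saturate at a slowly decreasing sequence of thresholds, in the manner of a Harder--Narasimhan filtration.

\begin{proof}[Proof of Theorem \ref{thm-ineq}]
Fix $\eps>0$ and an integer $N\geq1$. Let
\[
z_\nu=2\sigma-1-\nu h \quad(0\leq \nu\leq N), \qquad h=(2\sigma-\theta-2)/N\geq0,
\]
so that $z_N=\theta+1$. Put $T_{-1}=Z$. For $0\leq\nu\leq N$, let $T_\nu$ be the $(z_\nu,\eps)$-saturated extension of $T_{\nu-1}$ given by Proposition \ref{P:sat}(1). Then
\begin{equation}\label{rho}
0\leq\rho(T_\nu)\leq\rho(Z)\leq R .
\end{equation}
We follow the potential
\[
\Phi_z(T)=c_z(T)+(2\sigma-z)F_z(T)
\]
along the pairs $(z_\nu,T_\nu)$.

\emph{The start.} We have $H(S^j|Z)\leq\sum_{i\neq j}H(S_i^j)+H(W_j|Z,(S_i^j)_{i\neq j})$. So (\ref{sum}) gives $c_z(Z)+F_z(Z)\geq\Omega-zR$. Since $2\sigma-z_0=1$,
\begin{equation}\label{p1}
\Phi_{z_0}(T_0)=c_{z_0}(T_0)+F_{z_0}(T_0)~\geq~\Omega-(2\sigma-1)R .
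\end{equation}

\emph{Changing the threshold.} Let $1\leq \nu\leq N$, and write $z=z_\nu$, $T=T_{\nu-1}$, $T'=T_\nu$. From $z(2\sigma-z)=\sigma^2-(z-\sigma)^2$ we get
\[
\Phi_z(T)-\Phi_{z+h}(T)=h\big(a(T)+\gamma(T)\big)-\big((z+h-\sigma)^2-(z-\sigma)^2\big)\rho(T).
\]
Let $\psi(z)=\max(z-\sigma,0)^2$. The function $\psi$ is nondecreasing and $(z-\sigma)^2-\psi(z)$ is nonincreasing. With Proposition \ref{P:sat}(3) and (\ref{rho}),
\begin{equation}\label{p2}
\Phi_z(T)-\Phi_{z+h}(T)~\geq~ h\,\Omega-\big(\psi(z+h)-\psi(z)\big)R .
\end{equation}

\emph{Changing the variable.} Let $\lambda=c_z(T')-c_z(T)$. Since $T$ is $(z+h,\eps)$-saturated, (\ref{cchain}) gives
\[
\lambda=c_{z+h}(T')-c_{z+h}(T)+h\big(a(T')-a(T)\big)\leq p\eps+h\big(a(T')-a(T)\big),
\]
and the right side is nonnegative. By Proposition \ref{P:sat}(1), $F_z(T')-F_z(T)\geq-\lambda$. As $0\leq2\sigma-z-1\leq2\sigma$,
\begin{equation}\label{p3}
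\Phi_z(T')-\Phi_z(T)~\geq~-(2\sigma-z-1)\lambda~\geq~-2\sigma\Big(p\eps+h\big(a(T')-a(T)\big)\Big).
\end{equation}

\emph{The end.} By (\ref{cchain}) and Proposition \ref{P:sat}(2),
\begin{equation}\label{p4}
\Phi_{z_N}(T_N)\leq\sum_ig_i(\theta)+2\sigma p\eps .
\end{equation}

Add (\ref{p2}) and (\ref{p3}), for $1\leq \nu\leq N$, to (\ref{p1}). We have $\psi(z_0)=(\sigma-1)^2$, $\psi(z_N)=0$ and $a(T_N)\leq\sum_iH(W_i)$. With (\ref{p4}) this yields
\[
\sum_ig_i(\theta)~\geq~(1+Nh)\,\Omega-\big(2\sigma-1+(\sigma-1)^2\big)R-2\sigma\Big((N+1)p\eps+h\sum_iH(W_i)\Big).
\]
The coefficients of $\Omega$ and $-R$ are $2\sigma-\theta-1$ and $\sigma^2$. Let $\eps\to0$ and then $N\to\infty$.
\end{proof}

\section{First outer bound} \label{S:3}

We return to a code on $d+1$ nodes that satisfies (\ref{en1}) and (\ref{en2}), with $e>0$. Let $D>0$ be a number with $k\alpha-B\leq D$. For a node $i$ and a set of nodes $L\not\ni i$, let $g_{i,L}(\theta)$ be the supremum (\ref{gdef}) with the sum taken over $j\in L$. For $1\leq p\leq k$, let $G_p(\theta)$ be the average of $g_{i,L}(\theta)$ over all such pairs $(i,L)$ with $|L|=p$. Call a pair of real numbers $(a,b)$ \emph{admissible at level $p$} if
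\[
G_p(\theta)\geq pb-\theta a \quad\text{for all $\theta\geq0$.}
\]
The pair $(0,0)$ is admissible at every level. An admissible pair has $b\leq\beta$, because $G_p(0)\leq p\beta$.

A node can be one of the $k$ nodes that recover the file, or one of the $r$ remaining helpers. What is known about the nodes in the second role provides side information for nodes in the first role, and Theorem \ref{thm-ineq} turns this into a new admissible pair. The same exchange of roles is used in \cite{T26b} for linear codes and in \cite{M26} for $k=4$.

\begin{proposition}\label{P:step}
Let $2\leq p\leq k$, and let $(a,b)$ be admissible at level $p$, with $a,b\geq0$. Put
\[
a'=e+rb, \qquad \sigma=\frac{p\,a'}{D+ra}, \qquad b'=a'\,\frac{\sigma-1}{p-1}.
\]
Then $(a',b')$ is admissible at level $p-1$.
\begin{proof}
We have to show that $G_{p-1}(\theta)\geq a'(\sigma-1-\theta)$, and we may assume that $0\leq\theta<\sigma-1$. Let $\mu=2\sigma-\theta-1>0$ and $\tau=\sigma^2/\mu$. Since $\sigma^2\geq2\sigma-1$, we have $\tau\geq1$.

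Take sets of nodes $L\subseteq V$ with $|L|=p$ and $|V|=k$. Let $U$ be the set of the $r$ nodes outside $V$. Fix $\eps>0$. For $u\in U$, choose $Y_u$ that attains $g_{u,L}(\tau)$ to within $\eps$. Draw each $Y_u$ from its conditional distribution given $W_u$, independently given $M$. We apply Theorem \ref{thm-ineq} to the nodes in $L$, with
\[
Z=\big(W_{V\backslash L},\,(Y_u)_{u\in U}\big).
\]
For $j\in L$, the variables $Z$, $S^j_{L\backslash j}$ and $S_U^j$ determine $W_j$. Thus $H(W_j|Z,S^j_{L\backslash j})\leq\sum_{u}H(S_u^j|Y_u)$, and
\[
\Omega~\geq~\sum_{j\in L}H(W_j)-pr\beta+\sum_{u\in U}\sum_{j\in L}I(S_u^j;Y_u).
\]
The variables $W_V$ and $M$ determine each other, so $H(W_L|Z)=B-I(M;Z)$. Moreover
\[
I(M;Z)=H(Z)-\sum_{u\in U}H(Y_u|W_u)\leq\sum_{i\in V\backslash L}H(W_i)+\sum_{u\in U}I(W_u;Y_u),
\]
and therefore
\[
R~\leq~\sum_{i\in V}H(W_i)-B+\sum_{u\in U}I(W_u;Y_u).
\]
The theorem states that $\sum_{i\in L}g_{i,L\backslash i}(\theta)\geq\mu(\Omega-\tau R)$. Substitute the two estimates, let $\eps\to0$, and average over all choices of $L\subseteq V$. If $\bar\alpha\leq\alpha$ is the average of the $H(W_i)$, the result is
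\[
p\,G_{p-1}(\theta)~\geq~\mu\Big(p(\bar\alpha-r\beta)-\tau(k\bar\alpha-B)+r\,G_p(\tau)\Big).
\]
Since $p-\tau k\leq0$, we may replace $\bar\alpha$ with $\alpha$. Using $G_p(\tau)\geq pb-\tau a$ and $\sigma(D+ra)=pa'$,
\[
p\,G_{p-1}(\theta)~\geq~\mu\big(pa'-\tau(D+ra)\big)=\mu\,pa'-\sigma\,pa'=pa'(\sigma-1-\theta). \qedhere
\]
\end{proof}
\end{proposition}

\begin{theorem}\label{thm-rec}
Consider an $(n,k,d)$ exact-repair code with $e=\alpha-r\beta>0$ and $k\alpha-B\leq D$, where $D>0$. Let $a_0=b_0=0$ and
\[
a_s=e+r\,b_{s-1},\qquad b_s=\frac{a_s}{k-s}\left(\frac{(k-s+1)\,a_s}{D+r\,a_{s-1}}-1\right).
\]
Then $\beta\geq b_s$ for every $1\leq s\leq k-1$ such that $b_0,\ldots,b_{s-1}\geq0$.
\begin{proof}
By induction with Proposition \ref{P:step}, the pair $(a_s,b_s)$ is admissible at level $k-s$.
\end{proof}
\end{theorem}

\begin{example}\label{E:14}
For $(n,k,d)=(14,10,13)$ we have $r=4$. The cascade code of mode $5$ has $\alpha=4230$, $\beta=1026$, $e=126$ and overhead $210$. The cut-set bound only requires an overhead of $126$. With $D=203$ the recursion gives, after rounding,
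\[
\begin{array}{c|rrrrr}
s   &1     &2     &3      &4      &5 \\ \hline
a_s &126.0 &417.6 &1027.1 &2113.4 &3551.7 \\
b_s &72.9  &225.3 &496.9  &856.4  &1038.3
\end{array}
\]
Here $b_5>\beta$. Thus $203\leq\Delta\leq210$.
\end{example}

\section{Second outer bound} \label{S:4}

For real $t$ and for integers $h<k-1$, let
\[
x_h(t)=r\,\frac{t-h}{k-1-h}.
\]
In this notation the cascade formula (\ref{phi}) is a sum of products with a common first factor,
\begin{equation}\label{prefix}
r\varphi(m)=\sum_{s=1}^{m}x_0(m)\,x_1(m)\cdots x_{s-1}(m).
\end{equation}
The recursion leads to a sum of products with a common last factor.

\begin{theorem}\label{thm-closed}
Let $t$ be real and $s$ an integer, with $1\leq s\leq t\leq k-1$. An $(n,k,d)$ exact-repair code with $e>0$ and $k\alpha-B\leq ke/(t+1)$ satisfies
\[
\frac{r\beta}{e}~\geq~\sum_{g=0}^{s-1}x_g(t)\,x_{g+1}(t)\cdots x_{s-1}(t).
\]
In particular, $\beta/e\geq r^{s-1}\binom{t}{s}/\binom{k-1}{s}$.
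\begin{proof}
Use Theorem \ref{thm-rec} with $D=ke/(t+1)$, and let $y_h=(t-h)/(k-1-h)$. Because $s\leq t\leq k-1$,
\[
e/D=y_{-1}\geq y_0\geq\cdots\geq y_{s-1}>0 .
\]
We claim that $b_i\geq y_{i-1}a_i\geq0$ for $0\leq i\leq s$. This is trivial for $i=0$. If it holds for $i-1$, then
\[
a_i=e+r\,b_{i-1}\geq y_{i-2}\,(D+r\,a_{i-1})>0 .
\]
Since $(k-i+1)y_{i-2}=t-i+2$, it follows that $b_i\geq a_i(t-i+1)/(k-i)=y_{i-1}a_i$.

The claim can be written as $rb_i/e\geq x_{i-1}(t)\,(1+rb_{i-1}/e)$, for $1\leq i\leq s$. Iterate this and use $\beta\geq b_s$. The last statement is the term $g=0$.
\end{proof}
\end{theorem}

\begin{example}
In Example \ref{E:14}, take $t=11/2$ and $s=5$. The sum is $22+9+4+2+6/5$, which exceeds $r\beta/e=228/7$. Thus $\Delta\geq 2520/13>193$. The closed form is weaker than the recursion, but it suffices for the asymptotic results below.
\end{example}

\section{Comparing the bounds with cascade codes} \label{S:5}

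\begin{theorem}\label{thm-main}
Let $n>d\geq k\geq2$ and $r\beta<\alpha\leq d\beta$, and let $m$ be the mode of $(\alpha,\beta)$.
\begin{enumerate}
\item[(1)] With $w=\big\lceil\sqrt{(m+1)\log_2(m+2)}\,\big\rceil$,
\[
\frac{ke}{m+1+2w}~\leq~\Delta~\leq~\Dc~\leq~\frac{ke}{m+1}.
\]
In particular, $\Delta/\Dc\to1$ as $m\to\infty$, uniformly in all other parameters.
\item[(2)] If $x=r(m+1)/(k-1)>1$ and $v=\lceil\log(m+1)/\log x\rceil$, then
\[
\Delta~\geq~\frac{ke}{m+2+v}.
\]
In particular, $\Delta\geq ke/(m+4)$ if $m+1\geq((k-1)/r)^2$.
\end{enumerate}
\begin{proof}
The upper bounds are (\ref{inner}). Let $\ell=m+1$. Both lower bounds have the form $\Delta\geq ke/(t+1)$, with $t=\ell+2w-1$ in (1) and $t=\ell+v$ in (2). If $t\geq k-1$, they follow from (\ref{cut}). So assume that $t<k-1$ and that, after scaling, there is a code with $k\alpha-B\leq ke/(t+1)$. Put
\[
X=r\beta/e, \qquad P_s=x_0(\ell)\cdots x_{s-1}(\ell)\quad(1\leq s\leq\ell).
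\]
We show that $P_1+\cdots+P_\ell\leq X$. By (\ref{prefix}) this says that $\varphi(m+1)\leq\beta/e$. As $m+1\leq t<k-1$, that contradicts the definition of $m$.

(1) Let $\lambda=1+w/\ell$. For $0\leq g<w$ and $0\leq i<\ell$,
\[
x_{g+i}(t)~\geq~ r\,\frac{\ell+w-i}{k-1-i}~\geq~\lambda\,x_i(\ell).
\]
Keeping the terms with $g<w$ in Theorem \ref{thm-closed}, we find for $1\leq s\leq\ell$ that
\[
X~\geq~\sum_{0\leq g<\min(w,s)}\lambda^{s-g}P_{s-g}.
\]
Divide $\{1,\ldots,\ell\}$ into consecutive blocks of length $w$, the last one possibly shorter. Apply the inequality with $s$ the largest element of a block. It shows that the block starting at $\nu w+1$ contributes at most $\lambda^{-\nu w-1}X$ to $P_1+\cdots+P_\ell$. Summing over $\nu\geq0$,
\[
P_1+\cdots+P_\ell~\leq~\frac{\lambda^{-1}}{1-\lambda^{-w}}\,X .
\]
Since $\log_2(\ell+1)\leq\ell$, we have $w\leq\ell$ and hence $\lambda\geq2^{w/\ell}$. So
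\[
\lambda^w\geq2^{w^2/\ell}\geq\ell+1\geq1+\ell/w .
\]
This gives $\lambda^{-w}\leq w/(\ell+w)=1-\lambda^{-1}$, and the factor in front of $X$ is at most $1$.

(2) Now $x_h(t)\geq x$ for $0\leq h<v$, and $x_{v+i}(t)\geq x_i(\ell)$ for $0\leq i<\ell$. Apply Theorem \ref{thm-closed} with $s+v$ in place of $s$, and keep the term $g=0$. It gives $X\geq x^vP_s\geq\ell P_s$ for every $1\leq s\leq\ell$, as required. Finally, $\ell\geq((k-1)/r)^2$ implies $x^2\geq\ell\geq2$, so that $x>1$ and $v\leq2$.
\end{proof}
\end{theorem}

We work out two limits in which the mode grows. In both, $n>d$ is arbitrary. In the first the rate $k/d$ is fixed, and the family $(k,d)=(2p,3p)$ is the case $\eta=1/2$.

\begin{corollary}\label{cor-rate}
Let $k\to\infty$ with $d/k\to1+\eta$, where $0<\eta<\infty$. Let $\alpha=(1+\eps)r\beta$ for a fixed $0<\eps<1/\eta$. The lower limit and the upper limit of $\Delta/(k\alpha)$ are both
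\[
(1+o(1))~\eps~\frac{\ln\ln(1/\eps)}{\ln(1/\eps)} \qquad\text{as $\eps\to0$, for fixed $\eta$.}
\]
For functional repair, $\Df/(k\alpha)\to\eta\eps^2/(2+2\eps)$.
\begin{proof}
For large $k$ we are in the range (\ref{range}), and $r\beta/e=1/\eps$. For fixed $m$, the sum (\ref{prefix}) tends to $\sum_{s=1}^m\eta^s\,m!/(m-s)!$, which lies between $\eta^mm!$ and $\exp(1/\eta)\,\eta^mm!$. By Stirling's formula, the mode for large $k$ is $(1+o(1))\ln(1/\eps)/\ln\ln(1/\eps)$ as $\eps\to0$. Apply Theorem \ref{thm-main}(1), with $e/\alpha=\eps/(1+\eps)$. For the last claim, (\ref{cut}) gives $\Df\sim e^2/(2\beta)$.
\end{proof}
\end{corollary}

In the second limit $d-k$ is fixed and $e$ is exponentially small compared with $\beta$.

\begin{corollary}\label{cor-exp}
Fix $r\geq2$ and $1/r<\tau<1$. Let $k\to\infty$, with $e>0$ and
\[
\frac1k\ln\frac{\beta}{e}~\longrightarrow~E(\tau)=\tau\ln(r\tau)+(1-\tau)\ln\frac{r(1-\tau)}{r-1}.
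\]
Then $\Delta/\Df\to1/\tau$.
\begin{proof}
Let $K$ be binomial with $k-1$ trials and success probability $1/r$. The formula for $\beta_m$ gives
\[
\varphi(m)=\frac{\Pr(K<m)}{(r-1)\Pr(K=m)}.
\]
If $m'/k\to\tau'\in(1/r,1)$, then $\Pr(K<m')\to1$, and Stirling's formula gives $k^{-1}\ln\varphi(m')\to E(\tau')$. The function $E$ is positive and strictly increasing on $(1/r,1)$. So the mode $m$ of $(\alpha,\beta)$ satisfies $m/k\to\tau$, and Theorem \ref{thm-main}(1) gives $\Delta/e\to1/\tau$. For large $k$ we have $e\leq\beta$ and thus $\Df=e$.
\end{proof}
\end{corollary}

\end{document}
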